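# On the Degrees of Context-Free Extensions of PDL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Göller and Nowotka showed that satisfiability of Propositional Dynamic Logic (PDL) becomes $\Sigma^1_1$-complete when programs may be given by two-phase visibly pushdown automata with two stacks. We ask what can remain of such a lower bound when only one program is added to PDL. We characterize the many-one degrees of satisfiability for PDL with one additional decidable language. Each of them is attained by a linear context-free language whose modality is definable in the logic of Göller and Nowotka. For such a language, satisfiability can be complete for any level of the arithmetical hierarchy, and it can be non-hyperarithmetical without computing the halting problem. Every Turing degree below $\mathbf 0'$ and every hyperarithmetical jump of $\mathbf 0$ occurs, but some degree below $\mathbf 0''$ does not.

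## 1 Introduction

The modalities of Propositional Dynamic Logic (PDL) [4] are indexed by regular programs. Allowing one further language $L$ as a program gives a logic PDL$+L$, whose satisfiability problem depends delicately on $L$; see [8] for a survey.

Harel, Pnueli, and Stavi [9] proved $\Sigma^1_1$-completeness for $L=\{a^nba^n\mid n\ge0\}$. Harel and Raz [10] found large classes of decidable extensions, and Löding, Lutz, and Serre [15] obtained a doubly exponential time bound for all visibly pushdown languages over a common alphabet. Bednarczyk [1] showed that nominals or self-loops make the latter logic undecidable.

Göller and Nowotka [5] considered the multi-stack visibly pushdown automata of [14]. Their logic PDL$(2,2)$, with two phases and two stacks, is $\Sigma^1_1$-complete, and the proof needs only six fixed automata. One might hope to improve this to a dichotomy, saying that a program definable in PDL$(2,2)$ either leaves PDL decidable or makes it $\Sigma^1_1$-complete.

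We show that no such dichotomy holds, and we determine what happens instead. Call a vertex of a directed graph *live* if an infinite path starts there. Up to many-one equivalence, the following three families of problems coincide:

- satisfiability of PDL$+L$ for decidable languages $L$;
- satisfiability of PDL$+K$ for linear context-free languages $K=\#(R\cup\Sigma^*L_0\Sigma^*)$, where $R$ is regular and $L_0$ is accepted by a deterministic two-phase automaton with two stacks;
- evaluation of positive Boolean combinations of statements "$x$ is live" in a fixed decidable graph.

In particular, PDL$(2,2)$ has a fragment of this kind that is not hyperarithmetical, although neither the halting problem nor the tiling problem reduces to it. Note that $K$ is composed from a two-phase language and regular ones. We leave open which degrees occur if the added language must itself be two-phase.

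The result is an analogue of Hanf's theorem [7] that finitely axiomatizable first-order theories have all recursively enumerable degrees. The main work lies in the upper bound. A language that describes computations usually lets formulas ask far more about them than was intended, so the computations have to be hidden from every finite automaton.

Several ingredients are borrowed. The alternating use of the two stacks comes from the snake of [5], and describing invalid computations by a context-free language goes back to [11]. A unique initial letter is used in [10], and Elgot and Rabin [3] exploited the fact that automata confuse large factorials.

Section 2 collects facts on automata, and Section 3 relates PDL$+L$ to graphs and tree automata. Section 4 encodes a graph in a binary tree, which Section 5 encodes in a language. The characterization and its consequences follow in Section 6.

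## 2 Automata on Words and Trees

Consider an alphabet with push letters $a_1,a_2$, pop letters $b_1,b_2$, and finitely many internal letters. A *two-stack visibly pushdown automaton* has a finite control and two initially empty stacks. It pushes one symbol on stack $i$ when reading $a_i$, and pops one from stack $i$ when reading $b_i$. Popping an empty stack returns $\bot$. Internal letters leave the stacks alone, and acceptance is by final state. A *2-MVPA* is such an automaton restricted to words $vw$ in which each of $v$ and $w$ pops from at most one stack [14, 5].

**Definition 1.** A *snake language* is a language $K=\#(R\cup\Sigma^*L_0\Sigma^*)$, where $\#\notin\Sigma$ is an internal letter, $R\subseteq\Sigma^*$ is regular, and $L_0\subseteq\Sigma^*$ is both linear context-free and accepted by a deterministic 2-MVPA.

Every snake language is linear context-free, and hence decidable.

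For a finite alphabet $\Gamma$, we identify $U\subseteq\Gamma^*$ with the full $\Gamma$-branching tree in which the nodes of $U$ are *marked*. A *tree automaton* is a nondeterministic parity automaton on such trees. Its states carry priorities in $\mathbb N$, and a run is accepting if on every branch the largest priority seen infinitely often is even. We write $\mathrm{val}(U)$ for the set of states from which $U$ is accepted. We use four known facts.

- **(F1)** Every monadic second-order (MSO) sentence about these trees can be effectively translated into a tree automaton. Moreover, $\mathrm{val}(\emptyset)$ is computable (Rabin, see [17]).
- **(F2)** For every MSO sentence $\theta$ one can compute an MSO sentence that holds in a rooted labelled graph if and only if $\theta$ holds in its unfolding [2].
- **(F3)** For finitely many regular $\omega$-languages over $C$ one can compute a morphism $h$ from $C^*$ to a finite monoid with the following property. If $v_i,v_i'$ are nonempty and $h(v_i)=h(v_i')$ for all $i$, then $v_0v_1\cdots$ and $v'_0v'_1\cdots$ belong to the same of these languages (Büchi, see [17]).
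- **(F4)** Analytic sets, that is, projections of Borel sets, are closed under continuous preimages. The set of graphs on $\mathbb N$ without an infinite path from $0$ is not analytic [13, Sections 14 and 27].

## 3 Propositional Dynamic Logic over a Single Language

Let $L$ be a language over finitely many atomic programs. The formulas and programs of PDL$+L$ are
$$\varphi::=\mathtt{true}\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\pi\rangle\varphi,\qquad \pi::=a\mid L\mid\varphi?\mid\pi\pi\mid\pi\cup\pi\mid\pi^*.$$
They have their usual meaning in Kripke structures, and $L$ relates the endpoints of the paths labelled by its words. We put $[\pi]\varphi=\neg\langle\pi\rangle\neg\varphi$. Let $\mathrm{Sat}(L)$ be the set of satisfiable formulas.

Everything below also holds, with the same proofs, if $L$ may occur only in the form $\langle L\rangle\varphi$. Under this convention PDL$+K$ is a fragment of PDL$(2,2)$ for every snake language $K$, because
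$$\langle K\rangle\varphi\ \equiv\ \langle\#R\rangle\varphi\ \vee\ \langle\#\Sigma^*\rangle\langle L_0\rangle\langle\Sigma^*\rangle\varphi .$$

A *graph* is a set $G\subseteq\mathbb N\times\mathbb N$ of edges. When finite objects serve as vertices, we code them by numbers and leave the other numbers isolated. Let $\mathrm{Live}(G)$ be the set of vertices at which an infinite path starts. The other vertices are *dead*.

For a set $A$, let $A^+$ be the set of true expressions built from statements "$x\in A$" by $\wedge$, $\vee$, and the two truth constants. Clearly $A^+\equiv_T A$. We also have
$$\mathrm{Sat}(L)^+\equiv_m\mathrm{Sat}(L).\tag{1}$$
Indeed, $\varphi\vee\psi$ is satisfiable if and only if one of $\varphi,\psi$ is, and $\langle a\rangle\varphi\wedge\langle a\rangle\psi$ is satisfiable if and only if both are.

The next proof is a standard step-by-step model construction.

**Proposition 2.** *Every satisfiable formula of* PDL$+L$ *has a countable tree model. If $L$ is decidable, then $\mathrm{Sat}(L)\equiv_m\mathrm{Live}(G)^+$ for some decidable graph $G$.*

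**Proof.** A *description* for $\varphi$ is a finite tree whose edges carry atomic programs of $\varphi$ or $L$, and whose nodes are labelled by sets of subformulas of $\varphi$. Formulas inside tests count as subformulas. We evaluate programs in a description by letting $\psi?$ succeed where the label contains $\psi$. A *witness* for a subformula $\langle\pi\rangle\psi$ at $v$ is a $\pi$-successor of $v$ whose label contains $\psi$.

A description is *coherent* if its labels respect $\mathtt{true},\neg,\vee$, and every diamond subformula with a witness at $v$ is in the label of $v$. It is *realizable* if some homomorphism into a Kripke structure sends each node to a world satisfying exactly the subformulas in its label. Realizable descriptions are coherent.

Write $D\Rightarrow D'$ if $D'$ is coherent, arises from $D$ by adding zero or more nodes, and contains witnesses for all diamonds in the labels of $D$. A realizable $D$ has a realizable successor, obtained by attaching copies of witnessing paths. Conversely, the union of an infinite chain $D\Rightarrow D'\Rightarrow\cdots$ is a countable tree in which a diamond is in a label if and only if it has a witness. By induction on formulas, the labels of this tree are exactly the sets of true subformulas. So $D$ starts an infinite chain if and only if it is realizable. This also proves the first claim.

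Let $G$ consist of the edges from $(\varphi,D)$ to $(\varphi,D')$ with $D\Rightarrow D'$. It is decidable if $L$ is. A formula $\varphi$ is satisfiable if and only if one of its finitely many one-node descriptions containing $\varphi$ is realizable. Hence $\mathrm{Sat}(L)\le_m\mathrm{Live}(G)^+$.

For a node $v$ of $D$, let $\chi_v$ be the conjunction of the formulas in its label, the negations of the other subformulas, and $\langle a\rangle\chi_{v'}$ for each $a$-child $v'$. Then $D$ is realizable if and only if $\chi_{\rm root}$ is satisfiable. Thus $\mathrm{Live}(G)\le_m\mathrm{Sat}(L)$, and (1) finishes the proof. ∎

For $V\subseteq\Sigma^*$ and $\#\notin\Sigma$, put $K_V=\#(\Sigma^*\setminus V)$.

**Proposition 3.** *From a formula $\varphi$ one can compute a tree automaton that accepts exactly those $V\subseteq\Sigma^*$ for which $\varphi$ is satisfiable when the additional program is read as $K_V$. Its language is analytic.*

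**Proof.** Let $\Delta$ consist of $\Sigma$, the letter $\#$, and the atomic programs of $\varphi$. Let $\circ$ be a new letter. To the tree $V$ add a $\circ$-loop at each node and, for every $a\in\Delta\setminus\Sigma$, an $a$-edge from each node to the root. The resulting graph is first-order definable in $V$. Its unfolding is the full tree over $\Delta\cup\{\circ\}$. A node of the unfolding is marked if and only if, after erasing $\circ$, its longest suffix over $\Sigma$ lies in $V$.

Every countable tree model can be represented on a set of nodes from $(\circ^*\Delta)^*$, with $a$-edges from $v$ to the nodes $v\circ^ia$ of that set. In such a model, $K_V$ relates $v$ to $v'$ if and only if $\#\Sigma^*$ does and $v'$ is unmarked. This is an MSO condition, and the operators of PDL are MSO-definable. We quantify existentially over the set of worlds and over the propositions. By Proposition 2, the resulting sentence expresses satisfiability of $\varphi$, and it does not depend on $V$. Now apply (F2) and (F1).

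The pairs consisting of a set $V$ and a Kripke structure on $\mathbb N$ that satisfies $\varphi$ at $0$ form a Borel set. The language of the automaton is its projection. ∎

## 4 From Graphs to Trees

We turn a graph $G$ into binary trees that reveal which vertices are live and almost nothing else. Take new letters $\square,\hat0,\hat1,\dots$ besides the vertices. For $s\ge1$ and $j,x\in\mathbb N$ define
$$Z_{0,s}=\square^{s!},\qquad Z_{j+1,s}=(Z_{j,s}\,\hat\jmath\,Z_{j,s})^{s!},$$
$$B(\hat\jmath,s)=Z_{j,s},\qquad B(x,s)=Z_{s,s}\prod_{y\le s,\ (x,y)\in G}(Z_{s,s}\,y\,Z_{s,s})^{s!},$$
where the product is taken in increasing order of $y$.

For each letter $x\ne\square$, the tree $U_G(x,s)\subseteq\{0,1\}^*$ has the *spine word* $B(x,s)B(x,s+1)\cdots$. Suppose that position $i\ge0$ of this word carries the letter $y_i$ and lies in the factor $B(x,r_i)$. Then
$$U_G(x,s)=\bigcup_{i:\ y_i\neq\square}0^i1\,\bigl(\{\varepsilon\}\cup1\,U_G(y_i,r_i+1)\bigr).$$
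This is a recursion on the length of words, and membership of a word depends on finitely many edges. So the trees depend continuously on $G$, and they are decidable if $G$ is.

**Proposition 4.** *For $x\in\mathbb N$, the tree $U_G(x,s)$ has a branch with infinitely many marked nodes if and only if $x$ is live.*

**Proof.** Such a branch enters an infinite nested sequence of subtrees $U_G(y,r)$, where each letter $y$ occurs in the preceding spine word. Apart from $\square$, a spine word of $\hat\jmath$ contains only letters $\hat\imath$ with $i<j$. So the sequence consists of vertices and is a path in $G$. Conversely, every successor of a vertex occurs in each of its spine words. ∎

**Proposition 5.** *From a tree automaton on binary trees one can compute a number $N\ge1$, sets of states $S_{\rm dead}$ and $S_{\rm live}$, and, uniformly in $j$, sets $S_j$, such that the following holds. For every graph $G$, decidable or not, all $j,x\in\mathbb N$, and all $s\ge N$,*
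$$\mathrm{val}(U_G(\hat\jmath,s))=S_j,\qquad \mathrm{val}(U_G(x,s))=\begin{cases}S_{\rm dead}&\text{if $x$ is dead,}\\ S_{\rm live}&\text{if $x$ is live.}\end{cases}$$

**Proof.** Let $Q$ be the set of states, and let $C=2^Q\cup\{\square,\infty\}$. The *comb* of $\alpha\in C^\omega$ is the following binary tree. Whenever $\alpha(i)\neq\square$, the node $0^i1$ is marked, and $0^i11$ is a leaf, called an *exit of colour* $\alpha(i)$. No other node is marked or a leaf.

Let $P$ be a set of pairs of a priority and a state. We say that $\alpha$ *admits* $(q,P)$ if there is a run from $q$ on its comb such that

- all infinite branches are accepting,
- the state at each exit of colour $S\subseteq Q$ lies in $S$, and
- at each exit of colour $\infty$, the largest priority above the exit and the state at the exit form a pair in $P$.

For fixed $(q,P)$ this is an effectively regular property of $\alpha$. A word automaton guesses the run along the spine and at the nodes $0^i1$, remembers the largest priority so far, and uses $\mathrm{val}(\emptyset)$ for the empty subtrees. Let $h:C^*\to M$ be given by (F3) for these properties. For $m\in h(C^+)$, let $\mathrm{Adm}(m)$ be the set of pairs admitted by $v^\omega$, where $v$ is any nonempty word with $h(v)=m$. This set is computable.

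Put $N=|M|$. For $m\in M$ and $s\ge N$, the power $m^{s!}=m^{N!}$ is idempotent. For an idempotent $e$ and $c\in C$ define $e*c=(e\,h(c)\,e)^{N!}$, so that
$$e\,(e*c)=(e*c)\,e=e*c.\tag{2}$$
Let
$$e_0=h(\square)^{N!},\qquad S_j=\{q\mid(q,\emptyset)\in\mathrm{Adm}(e_j)\},\qquad e_{j+1}=e_j*S_j .$$
By (2), the $e_j$ descend in the partial order on idempotents given by $f\le e\iff ef=fe=f$. Since $e_{j+1}$ is a function of $e_j$, the sequence is constant from $j=N$ on. Put $e=e_N$, $S_{\rm dead}=S_N$, and $f=e*\infty$. Then $e*S_{\rm dead}=e$ and $ef=fe=f$.

*The letters $\hat\jmath$.* We use induction on $j$. In the spine word, replace each $\hat\imath$ by $S_i$, which is the value of the subtree attached there. For $r\ge N$, the word $Z_{j,r}$ then has image $e_j$. So the spine word admits exactly the pairs in $\mathrm{Adm}(e_j)$, and the tree has value $S_j$.

*Dead vertices.* We use well-founded induction along $G$. Replace each $\hat\imath$ by $S_i$ and each successor of $x$ by $S_{\rm dead}$. For $r\ge N$, both $Z_{r,r}$ and $(Z_{r,r}\,y\,Z_{r,r})^{r!}$ have image $e$. Hence every block $B(x,r)$ has image $e$, and the tree has value $S_{\rm dead}$.

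*Live vertices.* Replace live successors by $\infty$, and the other letters as before. Each block $B(x,r)$ with $r\ge N$ has image $e$ or $f$. It has image $f$ as soon as $r$ is at least the least live successor of $x$. Merge the initial blocks into the first block of image $f$. By (F3), the spine word admits exactly the pairs in $\mathrm{Adm}(f)$.

Consider the following finite parity game. At a state $q$, Eve chooses $P$ with $(q,P)\in\mathrm{Adm}(f)$. Adam chooses $(p,q')\in P$, the priority $p$ is recorded, and play continues at $q'$. A player who cannot move loses. Let $S_{\rm live}$ be Eve's winning region.

Suppose that Eve wins from $q$. Her first move yields a run on the topmost comb. We extend it by accepting runs at the exits whose colour is not $\infty$, and by her next moves at the other exits, and so on. A branch through infinitely many live exits follows a play that she wins. All other branches are accepting by construction.

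Conversely, given an accepting run from $q$, Eve plays the set of pairs that the run produces at the live exits of the current comb. She then moves to an exit that realizes Adam's choice. Every infinite play follows a branch of the run, so she wins. Hence the tree has value $S_{\rm live}$. ∎

**Lemma 6.** *Let $G$ be decidable. From a tree automaton $\mathcal B$ whose language is analytic, one can compute an expression that lies in $\mathrm{Live}(G)^+$ if and only if $\mathcal B$ accepts $U_G(0,1)$.*

**Proof.** Take $N$ from Proposition 5. The tree $U_G(x,s)$ consists of a finite part, given by $B(x,s)$, to which empty trees and trees $U_G(y,s+1)$ are attached. The remainder $U_G(x,s+1)$ of the spine is one of them. Iterating, we compute a finite part of $U_G(0,1)$ to which are attached empty trees, trees $U_G(\hat\jmath,N)$, and, at $m$ further places, trees $U_G(x_1,N),\dots,U_G(x_m,N)$ with $x_i\in\mathbb N$.

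Acceptance depends only on the values of the attached trees. We can therefore compute the Boolean function $F(\beta_1,\dots,\beta_m)$ that tells whether $\mathcal B$ accepts when place $i$ has value $S_{\rm live}$ for $\beta_i=1$ and value $S_{\rm dead}$ for $\beta_i=0$. It suffices to show that $F$ is monotone, since it can then be written as a positive expression in the statements "$x_i$ is live".

Suppose that, for some setting of the other arguments, raising $\beta_i$ from $0$ to $1$ lowers $F$. Fill the other places accordingly with trees $U_H(0,N)$, using the empty graph or the complete graph as $H$. Fill place $i$ with $U_H(0,N)$ for a variable graph $H$. The resulting tree depends continuously on $H$. By Proposition 5 it is accepted if and only if $0$ is dead in $H$. This contradicts (F4). ∎

## 5 From Trees to Snakes

Fix a decidable set $U\subseteq\{0,1\}^*$. We construct a snake language $K_V$ such that tree automata learn no more from $V$ than from $U$. The computations that decide $U$ are carried out on multiples of a growing unit $z$, and even the control state is stored as such a multiple.

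Let $\nu(u)$ be the number with binary expansion $1u$. Let $\chi(u)$ be $1$ for $u\in U$ and $0$ otherwise. We use a deterministic counter machine with states $1,\dots,H$, where $1$ is initial and $H\ne1$ is halting. Its counters $c_1,\dots,c_k$ hold positive integers and can be incremented, decremented, and compared with $1$. Choose the machine so that, started with $c_1=\nu(u)$ and all other counters equal to $1$, it halts with
$$(c_1,\dots,c_5)=\bigl(1+\chi(u),\ g,\ g\,\nu(u0),\ g\,\nu(u1),\ g^2\bigr),\qquad g=\nu(u)!\,.$$

Consider vectors $\bar x=(z,q,c_1,\dots,c_k,t,p)$ of $d=k+4$ positive integers. Here $t$ is a clock and $p$ is its period. Call $\bar x$ *ready* if $q=Hz$ and $t=z$. For each label $\ell\in\{\mathrm{wait}\}\cup\{0,1\}^2$ we define a condition $\Phi_\ell(\bar x,\bar x')$.

- $\Phi_{\rm wait}$ says that $\bar x$ is not ready, that $z'=z$ and $p'=p$, and that $t'=z$ if $t=p$ and $t'=t+z$ otherwise. It also says that $(q',\bar c')$ arises from $(q,\bar c)$ by one machine step in units of $z$. That is, state $j$ is represented by $q=jz$, and counters are changed by $z$ and compared with $z$. In the halting state, $(q,\bar c)$ is unchanged.
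- $\Phi_{(\beta,\gamma)}$ says that $\bar x$ is ready, that $c_1=(1+\gamma)z$, that $c_1'=c_{3+\beta}$ and $p'=c_5$, and that all other entries of $\bar x'$ equal $c_2$.

Each $\Phi_\ell$ is a Boolean combination of equations from a fixed list
$$\lambda^0_j(\bar y)=\lambda^1_j(\bar y)\qquad(1\le j\le r).$$
Here $\bar y=(\bar x,\bar x')$, and the $\lambda^i_j$ are linear forms with coefficients in $\mathbb N$ and without constant term.

An *execution* is a finite sequence of labelled steps that satisfy these conditions and start at $(1,\dots,1)$. Executions pass through *stages* $u\in\{0,1\}^*$. Stage $u$ begins at the vector
$$z_u\cdot(1,1,\nu(u),1,\dots,1,1,p_u),$$
where $z_\varepsilon=p_\varepsilon=1$. A uniquely determined sequence of waiting steps follows, and its length is a positive multiple of $p_u$. Then exactly two steps are possible, with labels $(\beta,\chi(u))$ for $\beta=0,1$. They lead to the stages $u\beta$, with $p_{u\beta}=\nu(u)!$ and $z_{u\beta}=z_u\,\nu(u)!$. All entries in the steps of stage $u$ are multiples of $z_u$. Since $2^{n-1}\ge n$, we obtain:

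**(∗)** If $|u|\ge n\ge 1$, then the number of waiting steps of stage $u$ and all entries in its steps are positive multiples of $n$.

Next we break each step into operations that a 2-MVPA can check. We use registers over $\mathbb N$, in the order
$$X_1,\dots,X_d,\ Y_1,\dots,Y_{2d},\ P_1^0,P_1^1,\dots,P_r^0,P_r^1 .$$
Let $\mathbf e_i$ be the $i$-th unit vector, for $1\le i\le2d$. The *operations* are the following relations between register contents. Registers that are not mentioned keep their values.

- $\mathrm{open}_\ell$ changes nothing.
- $\mathrm{load}_i$ adds $1$ to $Y_i$. For all $j$, it adds $\lambda_j^0(\mathbf e_i)$ to $P_j^0$ and $\lambda^1_j(\mathbf e_i)$ to $P^1_j$. If $i\le d$, it subtracts $1$ from $X_i$.
- $\mathrm{swap}_\ell$ may change the $P$-registers but preserves each sum $P_j^0+P_j^1$. It requires $\Phi_\ell$ to be true when the $j$-th equation is given the truth value of "$P_j^0$ is unchanged".
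- $\mathrm{unload}_i$ subtracts $1$ from $Y_i$. For all $j$, it subtracts $\lambda^1_j(\mathbf e_i)$ from $P_j^0$ and $\lambda_j^0(\mathbf e_i)$ from $P^1_j$. If $i>d$, it adds $1$ to $X_{i-d}$.

Let $\Sigma$ consist of $a_1,a_2,b_1,b_2$ and, as internal letters, the operation names and the symbols $\bullet,\dagger,\triangleleft$. Register contents $(n_1,\dots,n_D)$ are represented by the string
$$\tau_1\cdots\tau_m=\dagger\bullet^{n_1}\dagger\cdots\dagger\bullet^{n_D}\dagger .$$
As in [5], put $w_0=a_1b_2$ and $w_1=a_2b_1$. The *even row* and the *odd row* with operation name $o$ and these contents are, respectively,
$$o\ \tau_1w_0\cdots\tau_mw_0\ \triangleleft\qquad\text{and}\qquad o\ \tau_mw_1\cdots\tau_1w_1\ \triangleleft .$$

A word is *well-formed* if it is a concatenation of alternately even and odd rows, starting with an even one, and satisfies the following conditions.

- Its rows split into zero or more *rounds*. The operation names of each round form a word in $\mathrm{open}_\ell\,\mathrm{load}_1^+\cdots\mathrm{load}_{2d}^+\,\mathrm{swap}_\ell\,\mathrm{unload}_1^+\cdots\mathrm{unload}_{2d}^+$ for some $\ell$.
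- In the first row, all $X_i$ are $1$ and the other registers are $0$.
- In each swap row, all $X_i$ are $0$.
- In the last row of each round, all $Y$- and $P$-registers are $0$.

These conditions are regular. Let $R$ be the set of words that are not well-formed. Let $L_0$ consist of the concatenations of two rows of opposite parity whose contents are *not* related by the operation named in the second row. Finally, put
$$V=\Sigma^*\setminus(R\cup\Sigma^*L_0\Sigma^*).$$

**Proposition 7.** *$K_V$ is a snake language.*

**Proof.** Each operation is recognized by a deterministic finite automaton that reads the two representing strings in parallel, with the shorter one padded at the end. The same holds for the reversed strings. Indeed, for all operations except swaps, corresponding separators $\dagger$ must be at prescribed constant offsets. For a swap they must be aligned, except possibly those between $P_j^0$ and $P^1_j$. Such a separator is aligned if and only if $P_j^0$ is unchanged.

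Suppose that the first row is even. The other case is symmetric, and the first push letter tells the cases apart. The 2-MVPA checks the format in its finite control. It pushes the symbols $\tau_i$ of the first row on stack 1 and pops them while reading the second row, taking $\bot$ as padding. In this way it runs all the finite automata on the two reversed strings. Stack 2 receives only dummy symbols.

Part of the first string may remain on the stack. To account for it, each stack symbol also stores the state transformations caused by the symbols below it when they are read against padding. These transformations are maintained in the finite control while pushing. The last pop then determines the outcome.

This automaton is deterministic, and each row is one phase. Without the dummy stack it is a pushdown automaton with one turn, so $L_0$ is linear. ∎

For $\bar y\in(\mathbb N\setminus\{0\})^{2d}$, let $\rho_\ell(\bar y)$ be the following round. It starts with an even row named $\mathrm{open}_\ell$, in which $X=(y_1,\dots,y_d)$ and the other registers are $0$. It performs each $\mathrm{load}_i$ exactly $y_i$ times, exchanges $P^0_j$ with $P^1_j$ for all $j$ in its swap row, and performs each $\mathrm{unload}_i$ exactly $y_i$ times. No register becomes negative, and the number of rows is even. The word $\rho_\ell(\bar y)$ is defined whether or not $\Phi_\ell(\bar y)$ holds.

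**Proposition 8.** *$V$ consists of the words $\rho_{\ell_1}(\bar x_0,\bar x_1)\cdots\rho_{\ell_m}(\bar x_{m-1},\bar x_m)$, where $m\ge0$ and $\bar x_0,\dots,\bar x_m$ is an execution with labels $\ell_1,\dots,\ell_m$.*

**Proof.** A well-formed word lies in $V$ if and only if all consecutive rows obey their operations. Consider a round of such a word that starts with $X=\bar x$ and all other registers $0$. Let $y_i$ be its number of $\mathrm{load}_i$ rows. Since $X=0$ at the swap, we have $\bar y=(\bar x,\bar x')$ for some $\bar x'$. Before the swap, $Y=\bar y$ and $P_j^i=\lambda_j^i(\bar y)$.

The round ends with $Y=0$, so it has $y_i$ rows named $\mathrm{unload}_i$. It also ends with all $P$-registers $0$, so after the swap $P_j^i=\lambda_j^{1-i}(\bar y)$. Hence the round is $\rho_\ell(\bar y)$, and it ends with $X=\bar x'$.

In $\rho_\ell(\bar y)$, the swap leaves $P_j^0$ unchanged if and only if $\lambda_j^0(\bar y)=\lambda_j^1(\bar y)$. So this round obeys its operations if and only if $\Phi_\ell(\bar y)$ holds. Both inclusions follow by induction on the number of rounds. ∎

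The outcome of a comparison thus has no effect on the order of the operations in a round. This is what hides the computation.

**Proposition 9.** *From a morphism $h$ of $\Sigma^*$ into a finite monoid $M$ one can compute a positive multiple $n$ of $|M|!$ with the following property. For each $\ell$, all words $\rho_\ell(\bar y)$ whose parameters $y_i$ are positive multiples of $n$ have the same image after deletion of their first letter.*

**Proof.** Put $\eta=2\cdot|M|!$ and $n=2\eta^2$. Write $i\sim j$ if $i=j$, or if $i,j\ge\eta$ and $i\equiv j \pmod\eta$. This is a congruence of $(\mathbb N,+)$, and $i\sim j$ implies $m^i=m^j$ for all $m\in M$. The image of a row, with or without its first letter, therefore depends only on its name, its parity, and the classes of its registers. All $y_i$ lie in one class and are even. This settles the open row and the swap row.

Consider the $y_i$ rows named $\mathrm{load}_i$, or those named $\mathrm{unload}_i$. In the $j$-th of them, every register is a fixed linear form, with coefficients in $\mathbb N$, in $j$, $y_i-j$, and the other entries of $\bar y$. The parity of the row is determined by that of $j$. So its image depends only on the classes of $j$ and $y_i-j$.

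Split these rows into $y_i/\eta$ groups of $\eta$ consecutive rows. Outside the first group we have $j\ge\eta$, and outside the last we have $y_i-j\ge\eta$. The total image is thus $m_1m_2^{\,y_i/\eta-2}m_3$, where $m_1,m_2,m_3$ do not depend on $\bar y$. Finally, $y_i/\eta-2\sim2\eta-2$. ∎

**Lemma 10.** *From a tree automaton $\mathcal A$ on $\Sigma$-branching trees one can compute a tree automaton $\mathcal B$ on binary trees that accepts $U$ if and only if $\mathcal A$ accepts $V$. If the language of $\mathcal A$ is analytic, then so is that of $\mathcal B$.*

**Proof.** By Proposition 8, the tree $V$ is glued together from one *piece* for each stage $u$. The piece has a stem, labelled by the waiting rounds of the stage. At its end the stem forks into two paths, labelled by the rounds with labels $(0,\chi(u))$ and $(1,\chi(u))$. These rounds differ in their first letter. The two paths end in exits, where the pieces of $u0$ and $u1$ are attached. Apart from the exits, a node on the stem or on the two paths is marked if and only if the next letter is some $\mathrm{open}_\ell$. All subtrees branching off elsewhere are empty.

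The *behaviour* of a piece is the set of tuples $(q,p_0,q_0,p_1,q_1)$ with the following property. Some run of $\mathcal A$ on the piece starts in $q$, is accepting on all infinite branches, and reaches exit $\beta$ in state $q_\beta$, with largest priority $p_\beta$ above that exit.

For $\sigma\in\Sigma$, let $h(\sigma)$ consist of the triples $(q,p,q')$ such that $p$ is the priority of $q$ and some transition from $q$ sends $q'$ in direction $\sigma$ and states of $\mathrm{val}(\emptyset)$ in all other directions. This transition must read a mark if and only if $\sigma$ is some $\mathrm{open}_\ell$. Multiply sets of triples by composing the states and taking the maximum of the priorities. This defines a morphism $h$ into a finite monoid. The behaviour of a piece can be computed from the image of its stem, the first letters of its two paths, and the images of their remainders.

Take $n$ from Proposition 9 and put $\bar n=(n,\dots,n)$. For $\gamma\in\{0,1\}$, the *standard piece* $\gamma$ has the stem $\rho_{\rm wait}(\bar n)^n$ and the paths $\rho_{(0,\gamma)}(\bar n)$ and $\rho_{(1,\gamma)}(\bar n)$. All $n$-th powers in the monoid are idempotent. By (∗) and Proposition 9, the piece of each stage $u$ with $|u|\ge n$ therefore has the behaviour of the standard piece $\chi(u)$.

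For any $U'\subseteq\{0,1\}^*$, glue together a tree $\Theta(U')$ as follows. For $|u|<n$ use the actual piece of stage $u$. For $|u|\ge n$ use the standard piece $1$ if $u\in U'$, and the standard piece $0$ otherwise. The map $\Theta$ is continuous.

The automaton $\mathcal B$ remembers the current node up to depth $n$. At each node it guesses a tuple in the behaviour of the corresponding piece, starting in the current state of $\mathcal A$. It sends $q_\beta$ in direction $\beta$, with priority $p_\beta$. A branch of a glued tree either ends up inside one piece or passes infinitely many exits. Hence $\mathcal B$ accepts $U'$ if and only if $\mathcal A$ accepts $\Theta(U')$, which gives the second claim by (F4). The first claim follows because corresponding pieces of $\Theta(U)$ and $V$ have equal behaviours. ∎

**Lemma 11.** *There is a primitive recursive map $u\mapsto\psi_u$ such that $\psi_u\in\mathrm{Sat}(K_V)$ if and only if some branch through $u$ contains infinitely many nodes of $U$.*

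**Proof.** Let $O_\beta=\{\mathrm{open}_{(\beta,0)},\mathrm{open}_{(\beta,1)}\}$ and $O_{\rm mark}=\{\mathrm{open}_{(0,1)},\mathrm{open}_{(1,1)}\}$, and let $W=(\Sigma\setminus(O_0\cup O_1))^*$. For $u=u_1\cdots u_m$ put
$$\psi_u\ =\ [K_V]\neg p\ \wedge\ \langle\#\,W O_{u_1}W\cdots O_{u_m}W\rangle p\ \wedge\ [\#\Sigma^*]\bigl(p\to\langle\Sigma^*O_{\rm mark}\Sigma^*\rangle p\bigr).$$

In a model, the last two conjuncts give an infinite path labelled $\#v_0v_1\cdots$ on which $p$ holds after each $v_i$. Here $v_0$ spells the directions $u$, and each later $v_i$ contains a letter of $O_{\rm mark}$. By the first conjunct, all words $v_0\cdots v_i$ lie in $V$. By Proposition 8 they describe longer and longer executions along one branch through $u$, and this branch meets $U$ infinitely often.

Conversely, such a branch determines an infinite sequence of rounds. Take a single path labelled by $\#$ followed by these rounds, and let $p$ hold exactly after the prefixes in $\#V$. Its first world satisfies $\psi_u$. ∎

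## 6 The Degrees of PDL$+L$

**Theorem 12.** *For every set $A\subseteq\mathbb N$ the following are equivalent.*

1. *$A\equiv_m\mathrm{Sat}(L)$ for some decidable language $L$.*
2. *$A\equiv_m\mathrm{Sat}(K)$ for some snake language $K$.*
3. *$A\equiv_m\mathrm{Live}(G)^+$ for some decidable graph $G$.*

**Proof.** Snake languages are decidable, so 2 implies 1. By Proposition 2, 1 implies 3.

Let $G$ be decidable. Shift its vertices by one and add a vertex $0$ with an edge to every vertex, including itself. This does not change the many-one degree of $\mathrm{Live}(G)^+$. Apply Section 5 to $U=U_G(0,1)$, and let $K=K_V$. By Proposition 7, $K$ is a snake language.

Given a vertex $x$, compute its first position $i$ in the spine word of $U$. The subtree at $u=0^i11$ has the form $U_G(x,s)$. By Proposition 4 and Lemma 11, $x$ is live if and only if $\psi_u$ is satisfiable. With equation (1) we get $\mathrm{Live}(G)^+\le_m\mathrm{Sat}(K)$.

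Given a formula $\varphi$, apply Proposition 3, Lemma 10, and Lemma 6 in this order. Both intermediate automata have analytic languages. The resulting expression lies in $\mathrm{Live}(G)^+$ if and only if $\varphi\in\mathrm{Sat}(K)$. ∎

**Corollary 13.** *For each of the following properties there is a snake language $K$ such that $\mathrm{Sat}(K)$ has it.*

- *(a) It is $\Sigma^0_n$-complete, for any prescribed $n\ge1$. The same holds for $\Pi^0_n$.*
- *(b) It has any prescribed Turing degree that is below $\mathbf 0'$ or equals $\mathbf 0^{(\alpha)}$ for a recursive ordinal $\alpha$.*
- *(c) It is not hyperarithmetical, and the halting problem is not Turing reducible to it.*
- *(d) It is decidable, but not within a prescribed recursive time bound.*

*On the other hand, some Turing degree below $\mathbf 0''$ is not the degree of $\mathrm{Sat}(L)$ for any decidable language $L$.*

**Proof.** For (a)–(d) we give a suitable decidable graph and apply Theorem 12.

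(a) The vertices are finite lists of prenex $\Sigma^0_n$ sentences of arithmetic with bounded matrix, where fewer alternations are allowed. Universal quantifiers are written $\forall x\ge m$. The empty list has a loop. Any other edge removes the first sentence of the list and acts as follows.

- For a bounded sentence, the edge exists only if the sentence is true.
- For $\exists x\,\theta(x)$, it appends some instance $\theta(m)$.
- For $(\forall x\ge m)\,\theta(x)$, it appends $\theta(m)$ and $(\forall x\ge m+1)\,\theta(x)$.

A list of true sentences has a successor of the same kind. On an infinite path every listed sentence is eventually processed, so it is true by induction on its number of unbounded quantifiers. Hence the live lists are the lists of true sentences, and $\mathrm{Live}(G)^+$ is $\Sigma_n^0$-complete. The argument for $\Pi^0_n$ is the same.

(b) Each of these degrees contains a set $Y$ that is the only solution of a condition $\forall i\,\exists m\,C(i,Y{\restriction}m)$ with $C$ decidable. If $Y=\lim_sY_s$ is a computable approximation, take $\forall i\,\exists s>i\ (Y_s{\restriction}i=Y{\restriction}i)$. For the jumps see [16, Chapter II.4].

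Consider the sequences $(Y(i),m_i)_{i\in\mathbb N}$ in which each $m_i$ is the least witness for $i$. A violation of this requirement shows on a finite prefix, so these sequences are the infinite branches of a decidable tree. There is exactly one of them, and it is Turing equivalent to $Y$. The live nodes of the tree are its prefixes.

(c) Goncharov, Harizanov, Knight, and Shore [6] prove that the well-ordered initial parts of recursive Harrison orderings have the same Turing degrees as the $\Pi^1_1$ paths through Kleene's $\mathcal O$. They also prove that some such path does not compute the halting problem. No such path is hyperarithmetical. Take a corresponding ordering, with edges from each element to all smaller ones. Its dead elements form the well-ordered initial part.

(d) Given the bound $T$, choose a decidable set $Y$ that is not primitive recursive in $T$, and fix a decision procedure for it. Consider the tree of binary strings $\sigma$ that agree with every answer that the procedure gives within $|\sigma|$ steps on an input below $|\sigma|$. This tree is primitive recursive, and its live nodes are the prefixes of $Y$. So $\mathrm{Sat}(K)$ is decidable. For a primitive recursive graph, the reduction $x\mapsto\psi_u$ in Theorem 12 is primitive recursive. Deciding $\mathrm{Sat}(K)$ in time $T$ would therefore make $Y$ primitive recursive in $T$.

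For the last claim, take a 2-generic set $Y\le_T\emptyset''$. No 2-generic set is computable from $\emptyset'$; see [12] for these facts and for forcing. Suppose that $Y\equiv_T\mathrm{Live}(G)$ with $G$ decidable, and write $\mathrm{Live}(G)=\Psi^Y$ for a Turing functional $\Psi$. The statement "$\Psi^Z$ is a total characteristic function, and each of its members has a $G$-successor among its members" is $\Pi_2^0$ in $Z$. It holds for $Y$, and hence for all 2-generic $Z$ that extend some fixed prefix $\sigma$ of $Y$. For all these $Z$ we have $\Psi^Z\subseteq\mathrm{Live}(G)$.

Every finite string extends to a 2-generic set. So $x$ is live if and only if $\Psi^\tau(x)=1$ for some finite extension $\tau$ of $\sigma$. Thus $\mathrm{Live}(G)$ is recursively enumerable and $Y\le_T\emptyset'$, a contradiction. By Theorem 12, the degree of $Y$ does not occur. ∎

## References

1. B. Bednarczyk, Exploring non-regular extensions of propositional dynamic logic with description-logics features, *Log. Methods Comput. Sci.* 20(2:7), 2024.
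2. B. Courcelle, I. Walukiewicz, Monadic second-order logic, graph coverings and unfoldings of transition systems, *Ann. Pure Appl. Logic* 92, 1998.
3. C. Elgot, M. Rabin, Decidability and undecidability of extensions of second (first) order theory of (generalized) successor, *J. Symbolic Logic* 31, 1966.
4. M. Fischer, R. Ladner, Propositional dynamic logic of regular programs, *J. Comput. System Sci.* 18, 1979.
5. S. Göller, D. Nowotka, On a non-context-free extension of PDL, arXiv:0707.0562, 2007.
6. S. Goncharov, V. Harizanov, J. Knight, R. Shore, $\Pi^1_1$ relations and paths through $\mathcal O$, *J. Symbolic Logic* 69, 2004.
7. W. Hanf, Model-theoretic methods in the study of elementary logic, in *The Theory of Models*, North-Holland, 1965.
8. D. Harel, D. Kozen, J. Tiuryn, *Dynamic Logic*, MIT Press, 2000.
9. D. Harel, A. Pnueli, J. Stavi, Propositional dynamic logic of nonregular programs, *J. Comput. System Sci.* 26, 1983.
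10. D. Harel, D. Raz, Deciding properties of nonregular programs, *SIAM J. Comput.* 22, 1993.
11. J. Hartmanis, Context-free languages and Turing machine computations, *Proc. Sympos. Appl. Math.* 19, 1967.
12. C. Jockusch, Degrees of generic sets, in *Recursion Theory: Its Generalisations and Applications*, Cambridge University Press, 1980.
13. A. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.
14. S. La Torre, P. Madhusudan, G. Parlato, A robust class of context-sensitive languages, *LICS*, 2007.
15. C. Löding, C. Lutz, O. Serre, Propositional dynamic logic with recursive programs, *J. Log. Algebr. Program.* 73, 2007.
16. G. Sacks, *Higher Recursion Theory*, Springer, 1990.
17. W. Thomas, Automata on infinite objects, in *Handbook of Theoretical Computer Science B*, Elsevier, 1990.
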